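\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb R}
\newcommand{\NC}{\mathcal N_C}
\newcommand{\ND}{\mathcal N_D^{\lim}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title{\bfseries\scshape The Projection Complexity of Optimization Problems with Geometric Constraints in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
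\maketitle

{\small\textbf{Abstract.}
A linear function is to be minimized over the intersection of a known convex set of dimension $k$ and a closed set that is accessible only through projections. Under a transversality condition, we determine up to lower-order factors how many projections are needed to reach a stationarity tolerance $\varepsilon$ and a feasibility tolerance $\delta$. For M-stationarity, deterministic methods and $k\ge4$, the answer is $\min\{\delta^{-1}\varepsilon^{-2},\varepsilon^{-(k-2)}\}$. Penalty decomposition attains the first term, and for $\delta=\varepsilon$ it is optimal already in $\R^7$ with one linear equation. The second term is attained by a new method whose cost is polylogarithmic in $1/\delta$, however irregular the closed set may be. For B-stationarity and $k\ge3$, the answer is $\varepsilon^{-(k-2)}$, also for randomized methods. Thus, even with convex data, no projection-based method can replace M- by B-stationarity at a cost that is polynomial in the dimension.\par}

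\section{Introduction}

This paper is about the program
\begin{equation}\label{P}
 \min_x\ f(x):=\langle c,x\rangle\quad\text{s.t.}\quad x\in C,\ x\in D
\end{equation}
in a Euclidean space $\mathbb X$. The set $C$ is closed and convex. The set $D$ is merely closed, and a method can learn about it only by projecting onto it. Cardinality, rank, complementarity and disjunctive constraints are often treated in this way. Any problem with a convex objective and convex side constraints takes the form \eqref{P} after passing to the epigraph, which adds one variable.

The penalty decomposition method of Lu and Zhang \cite{LZ} was extended to arbitrary closed sets $D$ by Kanzow and Lapucci \cite{KL}. Like the augmented Lagrangian method of \cite{JKMW}, it approaches M-stationary points, at which feasible descent directions may still exist. One of its main advantages in the experiments of \cite{KL} is that it uses fewer projections. That paper ends by asking whether multipliers lead to a better theory, and whether stronger guarantees are available when everything except $D$ is convex.

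Known complexity results leave these questions open. For related composite problems, splitting methods reach stationarity $\varepsilon$ and feasibility $\delta$ in $O(\delta^{-1}\varepsilon^{-2})$ steps; see \cite{ZMPT}, and \cite{Yuan} for $\delta=\varepsilon$. The closest lower bound is that of Hamaguchi, Marumo and Takeda \cite{HMT}. It gives $\Omega(\varepsilon^{-2})$ projections for a nonconvex objective on one convex set, in a dimension that grows with $1/\varepsilon$. Fixed dimensions have been studied for smooth functions, with sharp results in the plane \cite{Vavasis,BM,HZ}. As for the stronger concept of B-stationarity, projected gradient descent attains it when there are no side constraints \cite{OW}, and the methods of \cite{BiMa} aim at it by using the structure of special sets $D$. For Lipschitz functions and local oracles, Kornowski and Shamir \cite{KS} show that no method gets near an approximately stationary point at a cost polynomial in the dimension. A projection is not a local oracle, since it solves a global problem over $D$.

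Our aim is to answer the questions of \cite{KL} in terms of worst-case complexity. With $k:=\dim C$, and up to lower-order factors, the number of projections needed is
\[
 \min\big\{\delta^{-1}\varepsilon^{-2},\ \varepsilon^{-(k-2)}\big\}\ \text{ for M-stationarity},\qquad
 \varepsilon^{-(k-2)}\ \text{ for B-stationarity};
\]
see Theorem~\ref{Thm:Main}. Where the first term of the minimum is the smaller one, no deterministic method has a better exponent than penalty decomposition, with or without multipliers. In every fixed dimension, however, the factor $1/\delta$ caused by the penalty parameter can be traded for a power of $\log(1/\delta)$ at the price of the factor $\varepsilon^{-(k-2)}$.

Several ingredients of the proofs come from earlier work. The algorithm shrinks a box by two parallel cuts as in \cite{HZ}, following the trapping idea of \cite{Vavasis,BM}. It perturbs the objective as in the variational principle of \cite{BP} and searches the cuts by Lipschitz branch and bound \cite{Shubert}. The new point is that transversality confines this search to a set of dimension $k-2$. The main lower bound uses a resisting oracle \cite{NY}. Its new part is a family of sets that hide each other from projections. This reduces the problem to an evasion game, which resembles Conway's angel game \cite{BL} and is won by conditional expectations in the manner of \cite{ES}.

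Section~\ref{Sec:Prelims} fixes the model and states the main theorem. Section~\ref{Sec:Alg} presents the algorithms and proves the upper bounds, given a subproblem solver that is constructed in Section~\ref{Sec:Sub}. Section~\ref{Sec:Hard} contains the instances behind the lower bounds. Section~\ref{Sec:Concl} lists what remains open.

\section{Preliminaries}\label{Sec:Prelims}

We write $P_C$ for the projection onto $C$, $\Pi_D$ for the set-valued projection onto $D$, and $\dist_D$ for the distance to $D$. The normal cone of convex analysis is $\NC$, and $\mathcal T_S(x)$ is the Bouligand tangent cone of a set $S$. A \emph{proximal normal} to $D$ at $y$ is a nonnegative multiple of $z-y$, where $y\in\Pi_D(z)$. Every proximal normal $\nu$ at $y$ satisfies
\begin{equation}\label{Eq:Polar}
 \langle\nu,d\rangle\le0\qquad\forall d\in\mathcal T_D(y).
\end{equation}
The limiting normal cone $\ND(y)$ consists of all limits of proximal normals at points of $D$ tending to $y$; see \cite[Chap.~6]{RW}.

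The problem class depends on an integer $k$ and on numbers $\Delta>0$ and $\theta\in(0,\frac14]$. The dimension of $\mathbb X$ is arbitrary.

\begin{assumption}\label{Ass}\hfill
\begin{itemize}
\item[(A1)] $\dim C=k$, and $c$ is a unit vector parallel to $\aff C$.
\item[(A2)] A point $x^0\in C\cap D$ is given, and $f(x)+\dist_D(x)\ge f(x^0)-\Delta$ for all $x\in C$.
\item[(A3)] If $x\in C$, $y\in D$ and $\|x-y\|\le\theta\Delta$, then $\|\lambda+\nu\|\ge\theta\|\nu\|$ for all $\lambda\in\NC(x)$ and $\nu\in\ND(y)$.
\end{itemize}
\end{assumption}

\noindent
Condition (A1) is a normalization. The inequality in (A2) holds if $f\ge f(x^0)-\Delta$ on $C$ or on $D$. Condition (A3) quantifies the usual transversality condition $\NC(x)\cap-\ND(x)=\{0\}$, cf.\ \cite{LLM}. If that condition holds on $C\cap D$ and one of the two sets is compact, then (A3) holds for small $\theta$, since both normal cone mappings have closed graphs.

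\begin{definition}
Let $\varepsilon,\delta>0$.
\begin{itemize}
\item[(a)] A pair $(x,y)\in C\times D$ is \emph{$(\varepsilon,\delta)$-M-stationary} if $\|x-y\|\le\delta$ and $\|c+\lambda+\nu\|\le\varepsilon$ for some $\lambda\in\NC(x)$ and $\nu\in\ND(y)$.
\item[(b)] A point $x$ is \emph{$(\varepsilon,\delta)$-B-stationary} if there is $\bar x\in C\cap D$ with $\|x-\bar x\|\le\delta$ and $\langle c,d\rangle\ge-\varepsilon\|d\|$ for all $d\in\mathcal T_{C\cap D}(\bar x)$.
\end{itemize}
\end{definition}

\noindent
Part (a) is the finite-tolerance form of the AM-stationarity condition used in \cite{KL}.

A \emph{method} knows $c$, $C$, $x^0$ and all parameters, and computations with these data are free. It has access to $D$ through an oracle that takes any $z\in\mathbb X$ and returns some element of $\Pi_D(z)$. Let $N_M$ be the least number of oracle calls with which a deterministic method finds an $(\varepsilon,\delta)$-M-stationary pair, for all problems satisfying Assumption~\ref{Ass} and all valid answers. Define $N_B$ in the same way for $(\varepsilon,\delta)$-B-stationary points. Put
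\[
 T:=\frac{\Delta}{\delta\varepsilon^2},\qquad \Lambda:=\log\frac{\Delta}{\delta\varepsilon}.
\]

\begin{theorem}\label{Thm:Main}
The following statements hold for $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\theta\Delta$. The constants $\varepsilon_0,K_1,K_2>0$ depend only on $k$, $\theta$ and, in (a), on $p$.
\begin{itemize}
\item[(a)] If $k\ge4$ and $1<p<k-2$, then
\[
 K_1\min\{T,\varepsilon^{-p}\}\ \le\ N_M\ \le\ K_2\min\{T,\varepsilon^{-(k-2)}\Lambda^{k-1}\}.
\]
\item[(b)] If $k\ge3$, then
\[
 (8\varepsilon)^{-(k-2)}-1\ \le\ N_B\ \le\ K_2\,\varepsilon^{-(k-2)}\Lambda^{k-1}.
\]
This lower bound also holds for randomized methods that succeed with probability at least $\frac12$.
\end{itemize}
Both lower bounds hold already when $C$ is a hyperplane in $\mathbb X=\R^{k+1}$.
\end{theorem}

\noindent
For $\delta=\Delta\varepsilon^{\omega}$ with fixed $\omega>0$, the theorem gives the exact exponents as $\varepsilon\to0$:
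\[
 N_M=\varepsilon^{-\min\{2+\omega,\,k-2\}+o(1)},\qquad N_B=\varepsilon^{-(k-2)+o(1)}.
\]
For $\omega=1$, the exponent of $N_M$ is $2$ if $k=4$ and $3$ if $k\ge5$. If $k\ge6$, the choice $p=3$ shows that $N_M=\Theta(\varepsilon^{-3})$.

\begin{remark}
The whole difficulty comes from the side constraints. Let $C=\mathbb X$, $\tau:=\varepsilon^2/(2\Delta)$ and $y\in\Pi_D(x^0-c/\tau)$. Then $\frac\tau2\|y-x^0\|^2\le f(x^0)-f(y)\le\Delta$. Hence the proximal normal $\nu=\tau(x^0-y)-c$ satisfies $\|c+\nu\|\le\varepsilon$, and one projection solves both tasks.
\end{remark}

\section{Algorithms and Complexity}\label{Sec:Alg}

In this section and the next, Assumption~\ref{Ass} holds, $k\ge3$, $\varepsilon\le k^{-1/2}$ and $\delta\le\theta\Delta$. Constants hidden in $O(\cdot)$ depend only on $k$ and $\theta$. Put
\[
 M:=6/\theta,\qquad L:=M+2,\qquad \tau:=M/\delta,
\]
and, for $d\ge0$,
\[
 H_0(d):=Md,\qquad H_\delta(d):=\begin{cases}\tau d^2/2&\text{if }d\le\delta,\\ M(d-\delta/2)&\text{otherwise.}\end{cases}
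\]
We take $\sigma=\delta$ when looking for M-stationarity and $\sigma=0$ when looking for B-stationarity. The merit function is
\[
 \Phi(x):=f(x)+\psi(x)+H_\sigma\big(\dist_D(x)\big),
\]
where $\psi:\mathbb X\to[0,\infty)$ is a known convex function with Lipschitz constant $\varepsilon/2$. The function $\Phi$ is $L$-Lipschitz, and one projection suffices to evaluate it.

Let $x\in C$ and $d=\dist_D(x)$. By (A2), we have $\Phi(x)\ge f(x^0)-\Delta+\psi(x)+H_\sigma(d)-d$. Since $H_\sigma(d)-d\ge-1/(2\tau)>-\Delta$, it follows that
\begin{equation}\label{Eq:Low}
 \Phi(x)>f(x^0)-2\Delta+\psi(x).
\end{equation}
Since $H_\sigma(d)\ge Md-M\delta/2\ge Md-3\Delta$, it also follows that
\begin{equation}\label{Eq:Near}
 \Phi(x)\le f(x^0)+d\quad\Longrightarrow\quad d\le\frac{4\Delta}{M-2}\le\frac34\theta\Delta .
\end{equation}

For $\sigma=\delta$, a \emph{decomposition step} from $x\in C$ computes
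\[
 y\in\Pi_D(x),\qquad \nu:=\frac{M(x-y)}{\max\{\delta,\|x-y\|\}},\qquad
 x^+:=\argmin_{\xi\in C}\ \langle c+\nu,\xi\rangle+\psi(\xi)+\frac\tau2\|\xi-x\|^2 .
\]
If $\|x-y\|\le\delta$, then $x^+$ minimizes $f+\psi+\frac\tau2\|\cdot-y\|^2$ over $C$. So this is the alternating step of \cite{LZ,KL}, with $C$ kept as an explicit constraint and the multiplier estimate $\nu$ truncated. We call the step \emph{final} if $\tau\|x^+-x\|\le\varepsilon/2$.

\begin{lemma}\label{Lem:Step}
Let $\sigma=\delta$, $x\in C$ and $\Phi(x)\le f(x^0)$.
\begin{itemize}
\item[(a)] We have $\Phi\le\Phi(x)$ on the segment $[x,x^+]$.
\item[(b)] If the step is not final, then $\Phi(x^+)\le\Phi(x)-\theta\delta\varepsilon^2/48$.
\item[(c)] If the step is final, then $(x^+,y)$ is $(\varepsilon,\delta)$-M-stationary.
\end{itemize}
\end{lemma}

\begin{proof}
The gradient of $H_\delta(\|\cdot-y\|)$ is $\tau$-Lipschitz and equals $\nu$ at $x$. Hence
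\[
 \xi\mapsto f(\xi)+\psi(\xi)+H_\delta(\|x-y\|)+\langle\nu,\xi-x\rangle+\frac\tau2\|\xi-x\|^2
\]
majorizes $\Phi$ and agrees with it at $x$. This function is $\tau$-strongly convex and is minimized over $C$ at $x^+$. We obtain (a) and $\Phi(x^+)\le\Phi(x)-\frac\tau2\|x^+-x\|^2$, which gives (b).

In a final step, the optimality condition for $x^+$ yields $\lambda\in\NC(x^+)$ with $\|c+\lambda+\nu\|\le\varepsilon$. Moreover, $\|x^+-x\|\le\delta/4$, so $\|x^+-y\|\le\theta\Delta$ by \eqref{Eq:Near}. Now (A3) gives $\|\nu\|\le2/\theta=M/3$. Thus $\|x-y\|\le\delta/3$ and $\|x^+-y\|\le\delta$.
\end{proof}

\noindent
Together with \eqref{Eq:Low}, the lemma gives the dimension-free bound, which is of the known type \cite{ZMPT,Yuan}.

\begin{proposition}\label{Prop:PD}
Decomposition steps with $\psi=0$, started at $x^0$, produce an $(\varepsilon,\delta)$-M-stationary pair after at most $1+96\,T/\theta$ projections.
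\end{proposition}

To remove the factor $1/\delta$, we enclose the iterates in a shrinking box. Choose an orthonormal basis $e_1,\dots,e_k$ of the subspace parallel to $\aff C$ with $\langle c,e_i\rangle=k^{-1/2}$ for all $i$. A \emph{box} $R$ is a compact box in $\aff C$ with edges parallel to this basis, and $\partial R$ is its boundary relative to $\aff C$. Put
\[
 J:=k\Big\lceil\log_{3/2}\frac{16kL\Delta}{\varepsilon\delta}\Big\rceil=O(\Lambda).
\]

\begin{algorithm}\label{Alg}(Trapping Penalty Decomposition Method)
\begin{itemize}
\item[(S.0)] Choose $\sigma\in\{0,\delta\}$. Set $x:=x^0$ and $\psi:=\frac\varepsilon4\|\cdot-x^0\|$. Let $R$ be the cube with center $x^0$ and side length $16\Delta/\varepsilon$. Perform (S.1)--(S.4) $J$ times.
\item[(S.1)] Take a longest edge of $R$, of length $r$. Let $Q_1,Q_2$ be the two cross-sections orthogonal to it that divide $R$ into three equal parts. Set $\alpha:=\sigma+\varepsilon r/(48J)$.
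\item[(S.2)] For $Q=Q_1$ and $Q=Q_2$ in turn, replace $x$ by a point $x'\in R\cap C$ with
\begin{equation}\label{Eq:Sub}
 \Phi(x')\le\min\Big\{\Phi(x),\ \inf_{Q\cap C}\Phi+\alpha\Big\}.
\end{equation}
\item[(S.3)] If $\sigma=\delta$, update $x$ by decomposition steps until $\Phi$ has decreased by at least $\delta$. If a step is final: STOP and return $(x^+,y)$.
\item[(S.4)] Choose $Q\in\{Q_1,Q_2\}$ at distance at least $r/6$ from $x$ such that $x$ lies in the larger of the two parts into which $Q$ divides $R$. Replace $R$ by that part, and add $\frac{\varepsilon}{4J}\|\cdot-x\|$ to $\psi$.
\item[(S.5)] If $\sigma=0$, return $x$. Otherwise, update $x$ by decomposition steps until one is final, and return $(x^+,y)$.
\end{itemize}
\end{algorithm}

\noindent
In (S.4), one takes the cross-section on the other side of the middle of $R$. The function $\psi$ stays nonnegative, convex and $(\varepsilon/2)$-Lipschitz. We show in Proposition~\ref{Prop:Sub} that \eqref{Eq:Sub} can be achieved with $O((1+r/\alpha)^{k-2})$ projections.

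\begin{theorem}\label{Thm:Upper}
For $\sigma=0$, Algorithm~\ref{Alg} returns an $(\varepsilon,\delta)$-B-stationary point after $O(\varepsilon^{-(k-2)}\Lambda^{k-1})$ projections. For $\sigma=\delta$, it returns an $(\varepsilon,\delta)$-M-stationary pair after $O(\varepsilon^{-(k-2)}\Lambda^{k-1}+\varepsilon^{-2}\Lambda)$ projections.
\end{theorem}

\begin{proof}
We claim that, at all times,
\begin{equation}\label{Eq:Inv}
 x\in R\cap C,\qquad \Phi(x)\le f(x^0),\qquad \Phi>\Phi(x)\ \text{ on }\partial R\cap C .
\end{equation}
After (S.0), this follows from \eqref{Eq:Low}, since $\psi\ge2\Delta$ on $\partial R$. Step (S.2) preserves \eqref{Eq:Inv}. So does a decomposition step, because the segment $[x,x^+]\subseteq C$ cannot meet $\partial R$ by Lemma~\ref{Lem:Step}(a). After (S.3), we have $\Phi\ge\Phi(x)-\varepsilon r/(48J)$ on $(Q_1\cup Q_2)\cap C$. The term added in (S.4) is nonnegative, vanishes at $x$, and is at least $\varepsilon r/(24J)$ on $Q$. The new boundary lies in the union of $Q$ and the old one, so the claim follows.

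Each pass costs $O((J/\varepsilon)^{k-2})$ projections in (S.2). For $\sigma=\delta$, it costs a further $O(\varepsilon^{-2})$ in (S.3), by Lemma~\ref{Lem:Step}(b). Every $k$ passes multiply all side lengths by $2/3$, so the last box has diameter at most $\delta/L$.

Let $\sigma=\delta$. Since $\Phi$ varies by at most $\delta$ on the last box, (S.5) ends after $O(\varepsilon^{-2})$ steps. The output is correct by Lemma~\ref{Lem:Step}(c).

Let $\sigma=0$, and let $\bar x$ minimize $\Phi$ over $R\cap C$ for the last box. Then $\|x-\bar x\|\le\delta$. By \eqref{Eq:Inv}, we have $\bar x\notin\partial R$, so $\bar x$ is a local minimizer of $\Phi$ on $C$. By \eqref{Eq:Near}, $\dist_D(\bar x)\le\theta\Delta$. If this distance were positive, Lemma~\ref{Lem:Rest} below would give points of $C$ arbitrarily close to $\bar x$ with smaller values of $\Phi$. Hence $\bar x\in D$, and $\bar x$ is a local minimizer of $f+\psi$ on $C\cap D$. Therefore $\langle c,d\rangle\ge-\frac\varepsilon2\|d\|$ for all $d\in\mathcal T_{C\cap D}(\bar x)$.
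\end{proof}

\noindent
Proposition~\ref{Prop:PD} and Theorem~\ref{Thm:Upper} give the upper bounds in Theorem~\ref{Thm:Main}.

\section{Solution of Subproblems by Branch and Bound}\label{Sec:Sub}

A uniform grid on $Q$ would solve \eqref{Eq:Sub} with the exponent $k-1$. We save one dimension by observing that a clearly infeasible point can be improved at unit rate.

\begin{lemma}\label{Lem:Rest}
Let $z\in C$, $y\in\Pi_D(z)$, $d:=\|z-y\|$ and $\eta>0$ satisfy $\sigma+\eta/\theta\le d\le\theta\Delta$. Then the segment $[z,P_C(y)]$ has length at least $\eta$, and its point $z'$ at distance $\eta$ from $z$ satisfies $\Phi(z')\le\Phi(z)-\eta$.
\end{lemma}

\begin{proof}
Put $x:=P_C(y)$. Then $\|x-y\|\le d$, $y-x\in\NC(x)$ and $z-y\in\ND(y)$. So (A3) gives $\|z-x\|\ge\theta d\ge\eta$. Since $C$ is convex, $\|x-y\|^2\le d^2-\|z-x\|^2$, and hence
\[
 \|x-y\|\le d-\frac{\|z-x\|^2}{2d}\le d-\frac\theta2\|z-x\| .
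\]
Convexity of the norm yields $\dist_D(z')\le\|z'-y\|\le d-\theta\eta/2$. As $d-\theta\eta/2\ge\sigma$, the last term of $\Phi$ decreases by at least $M\theta\eta/2=3\eta$. The other two terms increase by at most $2\eta$ in total.
\end{proof}

\begin{proposition}\label{Prop:Sub}
Let $R$, $r$, $\alpha$ and $Q\in\{Q_1,Q_2\}$ be as in (S.1), and let $x\in R\cap C$ satisfy $\Phi(x)\le f(x^0)$. Then a point $x'\in R\cap C$ with \eqref{Eq:Sub} can be found with $O((1+r/\alpha)^{k-2})$ projections.
\end{proposition}

\begin{proof}
Start with one $(k-1)$-dimensional cube of side length $r$ that contains $Q$ and has edges parallel to those of $Q$. A generation of cubes of side length $s$ is processed as follows, with $\eta:=2Lks$.
\begin{itemize}
\item[(i)] Drop the cubes that miss $Q\cap C$. In each remaining cube, choose a point $z\in Q\cap C$ and evaluate $\Phi(z)$, which gives some $y\in\Pi_D(z)$. If $[z,P_C(y)]$ contains a point $z'$ at distance $\eta$ from $z$ and $z'\in R$, evaluate $\Phi(z')$ as well.
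\item[(ii)] Let $m$ be the least value found so far, including $\Phi(x)$. If $\eta/2\le\alpha$, return a point attaining $m$.
\item[(iii)] Otherwise, drop the cubes with $\Phi(z)>m+\eta/2$. Split each surviving cube into $2^{k-1}$ cubes of side length $s/2$.
\end{itemize}
The function $\Phi$ varies by at most $\eta/2$ on a cube. So $\Phi>m$ on the cubes dropped in (iii), and $\Phi\ge m-\alpha$ on the cubes evaluated in the last generation. Since $m$ never increases, the output satisfies \eqref{Eq:Sub}.

It remains to count the survivors in (iii). There we have $\sigma\le\alpha<\eta/2=O(s)$, and each survivor satisfies
\begin{equation}\label{Eq:Surv}
 m\le\Phi(z)\le m+\eta/2 .
\end{equation}
Write $d:=\dist_D(z)$.

First consider the survivors with $d\le\sigma+\eta/\theta$. For these, \eqref{Eq:Surv} gives $|f(z)+\psi(z)-m|=O(s)$. Fix a basis vector $e_i$ parallel to $Q$. The function $f+\psi$ is $2$-Lipschitz and increases along $e_i$ at a rate of at least $k^{-1/2}-\varepsilon/2\ge k^{-1/2}/2$. Hence each of the $(r/s)^{k-2}$ columns of cubes in direction $e_i$ contains $O(1)$ such survivors.

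Now let $d>\sigma+\eta/\theta$. Then $\Phi(z)\le f(x^0)+\eta/2\le f(x^0)+d$, so $d\le\theta\Delta$ by \eqref{Eq:Near}. Lemma~\ref{Lem:Rest} and \eqref{Eq:Surv} give $\Phi(z')<m$. By the definition of $m$, this forces $z'\notin R$. So $z$ is within distance $\eta$ of a facet of $R$. If $\eta<r/3$, that facet is not parallel to $Q$, and there are $O((r/s)^{k-2})$ such cubes. If $\eta\ge r/3$, the whole generation has $O(1)$ cubes.

Thus each generation has $O((r/s)^{k-2})$ survivors. Since $k\ge3$, summing over the side lengths $s=2^{-i}r>\alpha/(Lk)$ proves the bound.
\end{proof}

\section{Hard Instances}\label{Sec:Hard}

Throughout this section, points of $\mathbb X=\R^{k+1}$ are written as $(u,w,t)\in\R^{k-1}\times\R\times\R$, queries as $z=(z_u,z_w,z_t)$, and
\[
 C:=\{(u,w,t)\mid w=0\}.
\]
All sets $D$ below are stable under adding nonnegative multiples of $(0,\pm1,1)$. By \eqref{Eq:Polar} and passage to the limit, every limiting normal $\nu$ then satisfies $\nu_t\le-|\nu_w|$. Hence $\|\lambda+\nu\|\ge\|\nu\|/\sqrt2$ for all $\lambda\in C^\perp$, and (A3) holds.

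We will use twice that, for real numbers $w,w',z_w$,
\begin{equation}\label{Eq:w}
 |w'|\ge|w|,\quad w'z_w\ge0\quad\Longrightarrow\quad (w'-z_w)^2-(w-z_w)^2\le(w')^2-w^2 .
\end{equation}

\subsection{The Case of B-Stationarity}

Here $D$ is a union of three convex sets, one of which contains a hidden descent ray.

\begin{proof}[Proof of the lower bound in Theorem~\ref{Thm:Main}(b)]
Let $\varepsilon\le\frac18$, $a:=2\varepsilon$, $S:=\Delta/(3a)$, $f(u,w,t):=t$ and $x^0:=0$. For a unit vector $v\in\R^{k-1}$, put
\begin{align*}
 D_0&:=\big\{(u,w,t)\ \big|\ t\ge a\|u\|-\min\{|w|,\Delta\}\big\},\\
 D_v&:=D_0\cup\big\{(sv,w,t)\ \big|\ 0\le s\le S,\ w\in\R,\ t\ge-as\big\}.
\end{align*}
Since $t\ge-\Delta$ on $D_v$, Assumption~\ref{Ass} holds for $D=D_v$. For $z\in\mathbb X$, let $V(z)$ be the set of unit vectors $v$ with $\|sv-z_u\|<4as$ for some $s>0$.

We claim that $\Pi_{D_v}(z)=\Pi_{D_0}(z)$ whenever $v\notin V(z)$. Let $(sv,w,t)\in D_v\setminus D_0$, so that $s>0$. Move $sv$ by the distance $4as$ towards $z_u$ to obtain $u'$. This lowers the squared distance to $z$ by at least $16a^2s^2$. Choose $w'$ with $|w'|=\max\{|w|,3as\}$ and $w'z_w\ge0$. By \eqref{Eq:w}, this raises the squared distance by at most $9a^2s^2$. Since $\|u'\|\le2s$ and $3as\le\Delta$, the point $(u',w',t)$ lies in $D_0$. It is strictly closer to $z$, which proves the claim.

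At every point of $C\cap D_v$ with $u\ne Sv$, one of $(-u/\|u\|,0,-a)$ and $(v,0,-a)$ is a feasible direction. Along it, $f$ decreases at the rate $a/\sqrt{1+a^2}>\varepsilon$. So an $(\varepsilon,\delta)$-B-stationary point $x$ satisfies $\|x_u-Sv\|\le\delta<4aS$, and therefore $v\in V(x)$.

The set $V(z)$ is empty or a spherical cap of angular radius $\phi=\arcsin(4a)$. Its normalized measure is at most
\[
 \frac{\int_0^\phi\sin^{k-3}\zeta\,d\zeta}{2\int_0^{\pi/2}\sin^{k-3}\zeta\,d\zeta}\le\frac12(4a)^{k-2},
\]
as the substitution $\sin\zeta=\sin\phi\,\sin\zeta'$ in the numerator shows.

Now draw $v$ uniformly, and consider a method that makes at most $N$ queries. Fix its random choices and run it on $D_0$. Its queries and its output do not depend on $v$. If $v$ lies outside the at most $N+1$ corresponding caps, the same run is valid for $D_v$, and the output is wrong. So the probability of success is at most $\frac12(N+1)(8\varepsilon)^{k-2}$ for some $v$. The bound follows.
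\end{proof}

\noindent
In this instance the starting point is already M-stationary. To exclude M-stationary points, we must let the method see a descent direction at every point it reaches. We therefore replace the ray by a curve that is built step by step and avoids the queries.

\subsection{An Evasion Game}

The game has $N$ rounds. In round $j$, the opponent announces an \emph{obstacle} $(g_j,b_j)\in[j,N]\times\R^q$. The runner then fixes a function $\gamma:[0,N]\to\R^q$ on the interval $[j-1,j]$. We say that obstacle $j$ is announced at time $j-1$, with \emph{lead} $\chi_j:=g_j-j+1\ge1$.

\begin{lemma}\label{Lem:Game}
Let $1<p<q$. There is $\kappa=\kappa(p,q)>0$ such that, for every $N$, the runner can ensure that $\gamma$ is $1$-Lipschitz, $\gamma(0)=0$, and
\begin{equation}\label{Eq:Avoid}
 \|\gamma(g_j)-b_j\|>\kappa\,\chi_j^{1-1/p}\qquad(j=1,\dots,N).
\end{equation}
\end{lemma}

\begin{proof}
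Choose an integer $\beta\ge2$ with $\beta^{q/p-1}\ge2^{q+3}$, and an integer $\bar h\ge0$ with $\beta^{\bar h+1}>N$. For each level $h=0,\dots,\bar h$, put $l_h:=\beta^h/4$ and $A_h:=2^{-h-2}l_h$. The \emph{windows} of level $h$ are the intervals $[nl_h,(n+1)l_h)$, $n\ge0$, that meet $[0,N]$. We take $\gamma=\sum_h\gamma_h$, where $\gamma_h$ interpolates linearly between \emph{node values} $\gamma_h(nl_h)=\xi_{h,n}$, with $\xi_{h,0}=0$ and $\|\xi_{h,n}\|\le A_h$. Then $\gamma(0)=0$, and the Lipschitz constant of $\gamma$ is at most $\sum_h2^{-h-1}\le1$.

Obstacle $j$ has \emph{class} $h$ if $\beta^h\le\chi_j<\beta^{h+1}$. It is \emph{hit} if \eqref{Eq:Avoid} fails for $j$. For a window $W$ of level $h$, let $Z_W$ be the number of hit obstacles of class at least $h$ with $g_j\in W$.

\emph{The rule.} Suppose for the moment that all obstacles are known. Choose the node values with $n\ge1$ in the order of decreasing $h$ and, within a level, of increasing $n$. At any moment, let $\mathbb EZ_W$ be the mean of $Z_W$ when the values not yet chosen are independent and uniform on their balls. Choose $\xi_{h,n}$ so that $\mathbb EZ_W$ at most doubles for each of the at most two windows of level $h$ with endpoint $nl_h$. By Markov's inequality, a uniform choice violates each requirement with probability less than $\frac12$. So admissible values exist, and we select one by a fixed rule that depends only on the set of admissible values.

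\emph{The rule is a strategy.} We claim that $\xi_{h,n}$ depends only on the obstacles announced up to time $(n-3)l_h$. Its choice uses three kinds of data. The first are obstacles of class at least $h$ with $g_j<(n+1)l_h$. They have lead at least $4l_h$, so they are announced in time. The second is $\xi_{h,n-1}$. The third are values $\xi_{h',n'}$ with $h'>h$ and $(n'-1)l_{h'}<(n+1)l_h$. Since $l_{h'}\ge2l_h$, these satisfy $(n'-3)l_{h'}<(n-3)l_h$. The claim follows by induction along the order of choice. The restriction of $\gamma$ to $[0,j]$ involves only node values with $(n-1)l_h<j$. It therefore depends only on the first $j$ obstacles.

\emph{The strategy wins.} Let $E_h$ be the largest value of $\mathbb EZ_W$ over the windows of level $h$, at the moment when that level has been completed. Put $E_{\bar h+1}:=0$. Consider a window $W$ of level $h$ just before level $h$ is treated. The obstacles of class greater than $h$ contribute at most $E_{h+1}$ to $\mathbb EZ_W$, because the windows are nested.

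The obstacles of class $h$ with $g_j\in W$ are announced within a time interval of length less than $\beta^{h+1}$, so there are at most $\beta^{h+1}$ of them. Each has $g_j\ge4l_h$, so both endpoints of $W$ carry random node values. One of these enters $\gamma(g_j)$ with weight at least $\frac12$. Conditioning on all the other values shows that the obstacle is hit with probability at most
\[
 \big(2\kappa\beta^{(h+1)(1-1/p)}/A_h\big)^q\le(32\kappa\beta)^q\,\big(2^q\beta^{-q/p}\big)^h .
\]
Thus class $h$ contributes at most $8^{-h}\mu$, where $\mu:=\beta(32\kappa\beta)^q$. While level $h$ is treated, only the two endpoints of $W$ affect $\mathbb EZ_W$. Hence $E_h\le4(E_{h+1}+8^{-h}\mu)$, and so
\[
 E_0\le\sum_{h\ge0}4^{h+1}8^{-h}\mu=8\mu .
\]
Choose $\kappa$ such that $8\mu<1$. After level $0$, no randomness is left. Each $Z_W$ of level $0$ is then an integer below $1$, so no obstacle is hit.
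\end{proof}

\subsection{The Case of M-Stationarity}

Let $q:=k-2$ and $1<p<q$. For a constant $K_0\in(0,1]$ to be fixed below, put
\[
 N:=\lfloor K_0\min\{T,\varepsilon^{-p}\}\rfloor,\qquad a:=6\varepsilon,\qquad S:=\frac{\Delta}{4a},\qquad \ell:=\frac SN,\qquad s_j:=j\ell .
\]
Since $T\ge\varepsilon^{-2}$, we have $N\ge1$ and $a\le\frac1{12}$ once $\varepsilon_0$ is small. The objective and the starting point are
\[
 f(u,w,t):=\frac{t-au_1}{\sqrt{1+a^2}},\qquad x^0:=(0,0,2\delta).
\]
For $\xi\in\R$, define
\[
 r(\xi):=2\delta+3a\max\{\xi,0\},\qquad \rho(\xi):=\sqrt{r(\xi)^2-4\delta^2+\rho_0^2},\qquad \rho_0:=24a\delta .
\]
Both functions are nondecreasing. Since $\rho_0\le2\delta$, the quotient $r/\rho$ is nonincreasing. So $\rho'=3ar/\rho\le6a\delta/\rho_0=\frac14$ for $\xi>0$, and $\rho$ is $\frac14$-Lipschitz.

We fix $K_0=K_0(p,k)$ so that
\begin{equation}\label{Eq:Radius}
 8\rho(\xi)\le\kappa\ell\,\chi^{1-1/p}\qquad\text{whenever }\chi:=1+\xi/\ell\in[1,N].
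\end{equation}
To see that this is possible, note that $\rho(\xi)^2=12a\delta\xi+9a^2\xi^2+576a^2\delta^2$ for $\xi\ge0$, that $a\delta/\ell=144N/T$, and that $N\le T$. Hence $\rho(\xi)/\ell$ is at most an absolute constant times $\sqrt{N\chi/T}+\varepsilon\chi$. The second term is at most $\varepsilon N^{1/p}\chi^{1-1/p}\le K_0^{1/p}\chi^{1-1/p}$. If $p\ge2$, the first term is at most $K_0^{1/2}\chi^{1-1/p}$. If $p<2$, it is at most $T^{-1/2}N^{1/p}\chi^{1-1/p}\le K_0^{1/p}\chi^{1-1/p}$.

A \emph{path} is a $1$-Lipschitz function $\gamma:[0,S]\to\R^q$ with $\gamma(0)=0$. We write $\hat\gamma(s):=(s,\gamma(s))\in\R^{k-1}$. For $j=1,\dots,N$, define the closed set
\[
 Y_j(\gamma):=\bigcup_{s\in[0,S]}\Big\{(u,w,t)\ \Big|\ \|u-\hat\gamma(s)\|\le\rho(s-s_j)-\rho_0,\ \ t\ge\max\{0,r(s-s_j)-|w|\}\Big\}.
\]
Near $C$, the lower edge of this set descends with respect to $f$ until $s=s_j$ and rises afterwards. The rising part is thickened in $u$. The next lemma shows that it hides every later descent from queries that keep away from the path.

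\begin{lemma}\label{Lem:Hide}
Let $i<j$, let $\gamma$ be a path, and let $z\in\mathbb X$ satisfy
\begin{equation}\label{Eq:Clear}
 \|\hat\gamma(s)-z_u\|\ge2\rho(s-s_i)\qquad\forall s\in[s_i,S].
\end{equation}
Then $\dist(z,Y_j(\gamma))\ge\dist(z,Y_i(\gamma))$.
\end{lemma}

\begin{proof}
Let $(u,w,t)\in Y_j(\gamma)$, with parameter $s$. If $s\le s_i$, the point lies in $Y_i(\gamma)$. Otherwise, let $\rho_1\ge\rho_2$ and $r_1\ge r_2$ be the values of $\rho$ and $r$ at $s-s_i$ and $s-s_j$. Then $\rho_1^2-\rho_2^2=r_1^2-r_2^2$.

By \eqref{Eq:Clear}, we have $\|u-z_u\|\ge2\rho_1-\rho_2\ge\rho_1$. Move $u$ by the distance $\rho_1-\rho_2$ towards $z_u$ to obtain $u'$. Then $\|u'-\hat\gamma(s)\|\le\rho_1-\rho_0$ and
\[
 \|u-z_u\|^2-\|u'-z_u\|^2=(\rho_1-\rho_2)\big(2\|u-z_u\|-\rho_1+\rho_2\big)\ge\rho_1^2-\rho_2^2 .
\]
Choose $w'$ with $|w'|=\max\{|w|,r_1-t\}$ and $w'z_w\ge0$. Then $(u',w',t)\in Y_i(\gamma)$. Since $|w|\ge r_2-t$ and $t\ge0$,
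\[
 (w')^2-w^2\le\max\{r_1-t,0\}^2-\max\{r_2-t,0\}^2\le r_1^2-r_2^2 .
\]
By \eqref{Eq:w}, the point $(u',w',t)$ is at least as close to $z$ as $(u,w,t)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{Thm:Main}(a)]
Fix a deterministic method. We construct $D$ in $N$ rounds, while a runner follows the strategy of Lemma~\ref{Lem:Game} with time and space scaled by $\ell$.

\emph{The answers.} In round $j$, let $z^j$ be the $j$-th query. If the method has already stopped with a pair $(x,y)$, put $z^j:=y$. Let $g_j$ be the point of $[s_j,S]$ nearest to the first coordinate of $z^j_u$, and let $b_j\in\R^q$ consist of the other coordinates of $z^j_u$. We announce the obstacle $(g_j,b_j)$, and the runner extends its path to $[0,s_j]$. Let $\Gamma_j$ be the set of paths $\gamma$ that agree with the runner's path on $[0,s_j]$ and satisfy
\begin{equation}\label{Eq:Gate}
 \|\gamma(g_i)-b_i\|\ge8\rho(g_i-s_i)\qquad(i=1,\dots,j).
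\end{equation}
The sets $\Gamma_j$ are nested, and they are compact in the maximum norm. They are nonempty by Lemma~\ref{Lem:Game} and \eqref{Eq:Radius}, since the game can be completed with arbitrary obstacles. Choose $\gamma^j\in\Gamma_j$ minimizing the continuous function $\gamma\mapsto\dist(z^j,Y_j(\gamma))$. Put
\[
 D_j:=Y_1(\gamma^1)\cup\dots\cup Y_j(\gamma^j),
\]
and answer with an element of $\Pi_{D_j}(z^j)$. Finally, set $D:=D_N$.

\emph{The answers are valid for $D$.} Every $\gamma\in\Gamma_i$ satisfies \eqref{Eq:Clear} with $z=z^i$. Indeed, suppose that \eqref{Eq:Clear} fails at $s$, and put $\bar\rho:=\rho(s-s_i)$. Then $|s-g_i|<2\bar\rho$ and $\|\gamma(s)-b_i\|<2\bar\rho$. As $\rho$ is $\frac14$-Lipschitz, we get $\bar\rho\le2\rho(g_i-s_i)$. Hence $\|\gamma(g_i)-b_i\|<4\bar\rho\le8\rho(g_i-s_i)$, contrary to \eqref{Eq:Gate}. For $j>i$, we have $\gamma^j\in\Gamma_i$. So Lemma~\ref{Lem:Hide} and the choice of $\gamma^i$ give
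\[
 \dist(z^i,Y_j(\gamma^j))\ge\dist(z^i,Y_i(\gamma^j))\ge\dist(z^i,Y_i(\gamma^i))\ge\dist(z^i,D_i).
\]
Thus $\Pi_{D_i}(z^i)\subseteq\Pi_D(z^i)$.

\emph{The problem satisfies Assumption~\ref{Ass}.} The set $D$ is closed and contains $x^0$. On $D$, we have $t\ge0$ and $u_1\le\frac54S$. Hence $f(x^0)-f\le2\delta+\frac54aS\le\Delta$ on $D$, which gives (A2). Condition (A1) is clear, and (A3) was checked at the start of this section.

\emph{The stationary points lie at the end of the path.} Put $\gamma:=\gamma^N$, and consider the open set
\[
 U:=\{(u,w,t)\mid |w|<2\delta,\ u\ne\hat\gamma(S)\}.
\]
Let $y=(u,w,t)\in D\cap U$. Then $y\in Y_j(\gamma^j)$ for some $j$, with a parameter $s$, and $u=\hat\gamma^j(s)+(\rho(s-s_j)-\rho_0)e$ for some $\|e\|\le1$. For small $\eta>0$, define
\[
 y(\eta):=\begin{cases}
 \big(\hat\gamma^j(s-\eta)+(\rho(s-\eta-s_j)-\rho_0)e,\ w,\ t-3a\eta\big)&\text{if }s>s_j,\\[2pt]
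 \big(\hat\gamma(s+\eta),\ w,\ t\big)&\text{if }s\le s_j.
 \end{cases}
\]
In the first case, $y(\eta)\in Y_j(\gamma^j)$; here we use $r\ge2\delta>|w|$. In the second case, $u=\hat\gamma(s)$, so $s<S$ and $y(\eta)\in Y_N(\gamma)$. In both cases, $t-au_1$ decreases by at least $a\eta$, and
\[
 \|y(\eta)-y\|\le\big(\sqrt2+\tfrac14+3a\big)\eta\le2\eta .
\]
Letting $\eta\to0$, we obtain a unit vector $d\in\mathcal T_D(y)$ with $d_w=0$ and $\langle c,d\rangle\le-a/3=-2\varepsilon$. By \eqref{Eq:Polar}, we have $\|c+\lambda+\nu\|\ge2\varepsilon$ for all $\lambda\in C^\perp$ and all proximal normals $\nu$ at $y$. Since $U$ is open, the same inequality holds for all $\nu\in\ND(y)$. Every $(\varepsilon,\delta)$-M-stationary pair $(x,y)$ has $|y_w|\le\delta$, so it must satisfy $y_u=\hat\gamma(S)$.

If the method stops after fewer than $N$ queries, then $z^N$ is the second component of its output. But \eqref{Eq:Clear} with $i=N$ gives $\|\hat\gamma(S)-z^N_u\|\ge2\rho_0>0$, so the output is wrong. Therefore $N_M\ge N\ge\frac12K_0\min\{T,\varepsilon^{-p}\}$.
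\end{proof}

\section{Conclusions}\label{Sec:Concl}

We have determined the exponents of the projection complexity of \eqref{P}. For M-stationarity, penalty decomposition has the optimal exponent as long as $T\le\varepsilon^{-(k-2)}$, and the trapping method has it beyond that point. For B-stationarity, the exponent $k-2$ is unavoidable, even if $D$ is a union of three convex sets and there is a single linear equation. An efficient method with this stronger guarantee must therefore use more about $D$ than its projections.

Some questions remain. The bounds differ by an arbitrarily small power of $1/\varepsilon$ in Theorem~\ref{Thm:Main}(a), and by logarithmic factors in both parts. For M-stationarity, our lower bound covers only deterministic methods and $k\ge4$, and randomization may lower the exponent. Finally, the constants of Algorithm~\ref{Alg} grow quickly with $k$, and we make no claim about its practical performance.

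\end{document}
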